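# Bulk universality classes of the structured random matrices $W\tilde HW+D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H=W\tilde HW+D$, where $\tilde H$ is a real or complex Wigner matrix with bounded moments, $W$ and $D$ are diagonal, and $W$ is invertible. No bounds on the entries of $W$ and $D$ are imposed. At a bulk energy, where the saddle-point equation has asymptotically a non-real solution, we find all limits of the linearly rescaled eigenvalue process. They form an infinite-dimensional family, and each is determined by its mean density and the symmetry class. A non-empty limit is the sine process if and only if the eigenvectors are delocalized; otherwise no unfolding turns it into the sine process. For limits without deterministic points we compute the law of an eigenvector and the level repulsion. For $D=0$ and Gaussian $W$ of size $N^\gamma$, we prove the fractal phase predicted by Truong and Ossipov for $0<\gamma<1$ and determine what replaces it for $\gamma\ge1$.

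## 1. Introduction

Extended eigenvectors and Wigner–Dyson level statistics are expected to occur together in disordered systems. The classical ensembles have both properties. To see how they are lost, one needs ensembles whose sites are not equivalent, such as

$$H=W\tilde HW+D,\qquad W=\mathrm{diag}(w_n),\quad D=\mathrm{diag}(d_n),\tag{1}$$

where $\tilde H$ is an $N\times N$ Wigner matrix.

Truong and Ossipov [1], continuing [2], analysed (1) by supersymmetry for $\tilde H$ from the Gaussian Unitary Ensemble (GUE). They found that the density of states is a sum of Lorentzians, one for each site, and that the eigenvector components have Gaussian moments with variances proportional to these Lorentzians. For $D=0$ and Gaussian $w_n$ of size $N^\gamma$ they predicted fractal eigenvectors, as in the Rosenzweig–Porter model [3], and they expected localization for $\gamma>1$. This leaves open when their formula is valid, what replaces it when it fails, and what the level statistics are. They also asked about other ensembles, including the orthogonal one (GOE).

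Bulk universality is known for Wigner-type matrices, whose variances are $O(1/N)$ and satisfy a uniform connectivity condition [4]. For $W$ proportional to the identity there is an extensive theory of eigenvalues [5, 6] and eigenvectors [7–10], including local laws for essentially arbitrary $D$ [9]. The microscopic density at a spectral singularity of Gaussian block matrices was computed in [11]. These results do not cover a general $W$, for which a few weakly coupled sites can carry the whole local density of states.

We classify the local limits of (1) for arbitrary $W$ and $D$, assuming only that the energy lies in the bulk in the sense of (2) below. The eigenvalue process converges exactly when the sum of Lorentzians converges, and the limit of this sum determines the limiting process. The Lorentzians that survive on the scale of the level spacing produce new universality classes. If none survives, the eigenvectors are delocalized, the formula of [1] holds, and the statistics are Wigner–Dyson. This happens however slowly the number of occupied sites grows.

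The proof writes $H^{-1}$ in terms of the Green's function of $\tilde H+W^{-2}D$ at a real energy, and shows that it converges in operator norm. Several ideas come from earlier work. The Cauchy law for Green's functions on the real axis appears in [12–14]. The relation between the infinite Cauchy matrix and the sine process is due to Borodin and Olshanski [15]. Appendix B uses a matrix version of the invariance of the sine process under the bead chain of Najnudel and Virág [16], together with a central limit argument as in Huang [17]. The main external input is the fixed-energy theorem of Landon, Sosoe and Yau [6].

Section 2 states the general results and Section 3 derives them. Section 4 treats random $W$ with $D=0$, and Section 5 concludes. The estimates on the auxiliary Green's function are proved in the appendices.

## 2. Local statistics of the eigenvalues and the eigenvectors

The matrix $\tilde H$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). Its entries on and above the diagonal are independent and centred. For $n\ne l$ we assume $\mathbb E|\tilde H_{nl}|^2=1/N$, and also $\mathbb E\tilde H_{nl}^2=0$ if $\beta=2$. Each moment of $\sqrt N\tilde H_{nl}$ is bounded uniformly in $N,n,l$.

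The real numbers $w_n\neq0$ and $d_n$ are deterministic and may depend on $N$. Absorbing signs into $\tilde H$, we take $w_n>0$. The *sine process* is the bulk limit of the GOE or GUE. Standard Gaussian variables $\xi$ are real or complex according to $\beta$, with $\mathbb E|\xi|^2=1$, and $\kappa_q=\mathbb E|\xi|^{2q}$. Measures on $\mathbb R$ carry the vague topology.

We call $E$, which may depend on $N$, a *bulk energy* if there is an $N$-independent $Q=t+\mathrm is$ with $s>0$ such that

$$\frac1N\sum_{n}\frac{w_n^2}{E-d_n-w_n^2Q}\longrightarrow Q.\tag{2}$$

This is the saddle-point equation of [1]. If its exact solutions have $s$ bounded below, every subsequence has a further subsequence satisfying (2).

For any $\ell_N>0$, the matrix $(H-E)/\ell_N$ is again of the form (1) and satisfies (2) at energy $0$ with the same $Q$. **We therefore assume (2) at energy $0$**, with the rescaling included in $W$ and $D$. Let $E_\alpha$ and $\psi^\alpha$ be the eigenvalues and normalized eigenvectors, and put $\Xi_N=\sum_\alpha\delta_{E_\alpha}$.

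Define the *resonances* $z_n$ and the measure $\rho_N$ by

$$z_n=d_n+w_n^2Q,\qquad \rho_N=\sum_n\omega_{z_n},\qquad \omega_z(E)=\frac{\operatorname{Im}z}{\pi|E-z|^2}.\tag{3}$$

We identify measures with their densities, and set $\omega_z=\delta_z$ for real $z$. Let $\mathcal R$ be the set of locally finite measures

$$\rho=c\,dE+\sum_{i\in I}\omega_{\zeta_i},\qquad c\ge0,\quad \operatorname{Im}\zeta_i\ge0,\tag{4}$$

where $I$ is empty, $\{1,\dots,k\}$ or $\mathbb N$.

**Lemma 1.** *The representation (4) is unique up to the order of the $\zeta_i$. If $\rho_N$ converges to a locally finite measure $\rho$, then $\rho\in\mathcal R$. Moreover, the sites can be labelled, and integers $k_N\to|I|$ chosen, so that*

$$\sum_{i\le k_N}|z_i-\zeta_i|\to0,\qquad \min_{n>k_N}|z_n|\to\infty,\qquad \sum_{n>k_N}\omega_{z_n}(0)\to c.\tag{5}$$

*Every $\rho\in\mathcal R$ arises in this way.*

*Proof.* The atoms of $\rho$ give the real $\zeta_i$. The poles of the meromorphic continuation of its density give the others, with multiplicity.

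For $|z|\le r$ we have $\omega_z([-r,r])\ge1/2$, so each disc contains a bounded number of resonances. Label them by increasing modulus. Along a subsequence each $z_i$ has a limit; let $I$ index the finite limits. If $k_N\to|I|$ slowly enough, the first two relations in (5) hold. The density $\sum_{n>k_N}\omega_{z_n}$ is then constant on compact sets up to a factor $1+o(1)$, so along a further subsequence it tends to a constant $c$. This gives (4), and uniqueness removes the need for subsequences.

To realize a given $\rho$, take $Q=\mathrm i$ and $z_i=\zeta_i+\mathrm i/N$ for $i\le k_N\le\sqrt N$. On the other sites take $d_n=0$ and $w_n^2=N/(\pi c+1/N)$. ∎

We now construct the limiting process. Let $(x_j)_{j\in\mathbb Z}$, with $x_0<0<x_1$, be the sine process of density $1/\pi$, and let $\xi_j(i)$ be independent standard Gaussians. Fix a real $E\notin\{\zeta_i\}$. In $\ell^2(I)\oplus\ell^2(\mathbb Z)$ put

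$$h_j=\Big(\sqrt{\pi\omega_{\zeta_i}(E)}\,\xi_j(i)\Big)_{i\in I}\oplus\sqrt{\pi c}\,e_j,\qquad f_L(x)=\frac{L^2\,\mathbf 1_{|x|\le L^2}}{x(x^2+L^2)},$$

$$T_E=\Delta_E+\lim_{L\to\infty}\sum_jf_L(x_j)\,h_jh_j^*,\qquad \Delta_E=\mathrm{diag}\Big(\operatorname{Re}\frac1{\zeta_i-E}\Big)\oplus0.\tag{6}$$

Here $\omega_{\zeta_i}(E)=0$ for real $\zeta_i$, and $f_L$ regularizes $1/x$. We show below that the limit exists in operator norm, in probability, so that $T_E$ is compact. Let $\Xi_\rho$ consist of the points $\Lambda=E+1/\lambda$, where $\lambda$ runs over the non-zero eigenvalues of $T_E$. Write $\Psi$ for the corresponding normalized eigenvectors.

**Theorem 1 (classification).** *Assume (2). The process $\Xi_N$ converges in law if and only if $\rho_N$ converges to a locally finite measure $\rho$. The limit is then $\Xi_\rho$. Its law depends only on $\rho$ and $\beta$, and its mean measure is $\rho$. The possible limits are thus in bijection with $\mathcal R$.*

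Real $\zeta_i$ only add deterministic points to $\Xi_\rho$. When there are none, define the $k\times k$ matrices

$$S_k(E)=c\,\mathbb 1+\sum_{i\in I}\omega_{\zeta_i}(E)\,\xi_i\xi_i^*,\qquad \nu_k=1+\tfrac\beta2(k-1),$$

where the $\xi_i$ are independent standard Gaussian $k$-vectors.

**Theorem 2 (eigenvectors and level repulsion).** *Assume (2) and $\rho_N\to\rho\ne0$, where $\rho\in\mathcal R$ has no atoms. Label the sites as in (5).*

*(a) The points of $\Xi_\rho$ are simple. For $q>1$, the process of triples $\big(E_\alpha,(|\psi_i^\alpha|^2)_{i\in I},\sum_n|\psi_n^\alpha|^{2q}\big)$ converges in law to that of $\big(\Lambda,(|\Psi_i|^2)_{i\in I},\sum_{i\in I}|\Psi_i|^{2q}\big)$.*

*(b) For every measurable $F\ge0$,*

$$\mathbb E\sum_\Lambda F\big(\Lambda,(|\Psi_i|^2)_{i\in I}\big)=\int\mathbb E\Big[S_1(E)\,F\Big(E,\Big(\frac{\omega_{\zeta_i}(E)|\xi_i|^2}{S_1(E)}\Big)_{i\in I}\Big)\Big]dE.\tag{7}$$

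*(c) There are constants $C_{k,\beta}>0$, independent of $\rho$, such that as $\epsilon\to0$*

$$\mathbb P\big(\Xi_\rho(E,E+\epsilon)\ge k\big)=\big(C_{k,\beta}\,\mathbb E[\det S_k(E)^{\nu_k}]+o(1)\big)\,\epsilon^{k\nu_k}.\tag{8}$$

**Theorem 3 (criterion).** *Assume (2) and $\rho_N\to\rho\in\mathcal R\setminus\{0\}$. The following are equivalent.*

*(a) $\min_n|z_n|\to\infty$, that is, $I=\emptyset$.*

*(b) $\Xi_\rho$ is a sine process.*

*(c) $\Xi_\rho$ is, in law, the image of a sine process under a deterministic increasing homeomorphism of $\mathbb R$.*

*(d) For every $r$, $\max_{|E_\alpha|\le r}\sum_n|\psi^\alpha_n|^4\to0$ in probability.*

In particular, (2) and the scale-free condition

$$\rho_N(0)\,\min_n|z_n|\to\infty\tag{9}$$

imply that the eigenvalues of $\rho_N(0)H$ converge to the sine process of density one.

**Theorem 4 (moments).** *Assume (2) and (9), and put $\hat p_n=\omega_{z_n}(0)/\rho_N(0)$. Number the eigenvalues so that $E_0\le0<E_1$, and give the eigenvectors independent uniform phases (signs if $\beta=1$).*

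*For finitely many fixed $j$ and any fixed number of distinct sites $n$, which may depend on $N$, the variables $\psi^j_n/\sqrt{\hat p_n}$ converge to independent standard Gaussians. For each $j$ there are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that, for every $q>0$ and uniformly in $n$,*

$$\mathbb E\big[|\psi_n^j|^{2q};\Omega_N\big]=(\kappa_q+o(1))\,\hat p_n^{\,q}.\tag{10}$$

*The ratio $\sum_n|\psi^j_n|^{2q}/\sum_n\hat p_n^{\,q}$ is tight in $(0,\infty)$. It tends to $\kappa_q$ in probability if $\max_n\hat p_n^{\,q}/\sum_n\hat p_n^{\,q}\to0$.*

For $\beta=2$ we have $\kappa_q=\Gamma(q+1)$, and (10) is the moment formula of [1]. At a surviving resonance, (7) gives instead

$$\frac{1}{\rho(E)}\,\mathbb E\big[(\omega_{\zeta_i}(E)|\xi_i|^2)^q\,S_1(E)^{1-q}\big].$$

The formula of [1] results from replacing $S_1(E)$ by its mean $\rho(E)$. This replacement cannot be made in general. With one resonance and $c=0$, it gives $\Gamma(q+1)$ where the true value is $1$.

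For Gaussian $\tilde H$, the sufficient condition (9) extends to matrices that do not commute.

**Theorem 5.** *Let $\tilde H$ be GOE or GUE, $W$ any invertible matrix and $D$ any self-adjoint matrix, both real if $\beta=1$. Fix $Q$ with $\operatorname{Im}Q>0$ and put $\mathcal G=(D+\bar QWW^*)^{-1}$. Suppose that*

$$N^{-1}\operatorname{Tr}W^*\mathcal GW\to-\bar Q,\qquad \operatorname{Tr}\operatorname{Im}\mathcal G\to\pi,\qquad\|\mathcal G\|\to0.$$

*Then the eigenvalues of $W\tilde HW^*+D$ converge to the sine process of density one.*

## 3. Derivation of the general results

We write $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$. For matrices, $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2\mathrm i$.

### 3.1 An auxiliary matrix

Put $A=W^{-2}D$ and $Y=\tilde H+A$, so that $H=WYW$. With $m=-\bar Q$ and $M=(A-m)^{-1}$, condition (2) reads $N^{-1}\operatorname{Tr}M\to m$. Note that $\operatorname{Im}M=s|M|^2$.

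Write the eigenvalues of $Y$ as $y_j/(Ns)$, with $y_0\le0<y_1$. Let $u_j$ be its normalized eigenvectors, with independent uniform phases, and define

$$g_j(n)=\frac{\sqrt N\,u_j(n)}{|M_{nn}|},\qquad Z(v)=(\operatorname{Im}M)^{-1/2}\Big[\Big(Y-\frac v{Ns}\Big)^{-1}-\operatorname{Re}M\Big](\operatorname{Im}M)^{-1/2}.$$

Up to a constant real diagonal matrix, $Z(v)=\sum_jg_jg_j^*/(y_j-v)$. The following statement is proved in the appendices.

**Proposition 1.** *(i) For all $p<\infty$ and $L>0$, the quantity $\limsup_N\max_{n,l}\|Z_{nl}(\mathrm iL)-\mathrm i\delta_{nl}\|_p$ is finite. It tends to $0$ as $L\to\infty$.*

*(ii) For any sequence of $k$-tuples of distinct sites, $(y_j,g_j(n_1),\dots,g_j(n_k))_j$ converges in finite-dimensional distributions to $(x_j,\xi_j(1),\dots,\xi_j(k))_j$.*

We also have

$$\sum_{|y_j|\le r}|g_j(n)|^2\le(1+r^2)\operatorname{Im}Z_{nn}(\mathrm i).\tag{11}$$

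Hence, on the event that the relevant $|y_j|$ are at most $r$, the moments in (ii) converge too, uniformly in the sites.

By (ii), $Y$ is invertible with probability tending to one. Write $1/\bar z_n=a_n+\mathrm ip_n$, so that $p_n=\pi\omega_{z_n}(0)$. Let $a=\mathrm{diag}(a_n)$, $P=\mathrm{diag}(p_n)$ and $h_j^N=P^{1/2}g_j$. Since $W^{-1}MW^{-1}=a+\mathrm iP$, we have the exact identity

$$H^{-1}=a+P^{1/2}Z(0)P^{1/2}=a+\sum_jf_L(y_j)\,h^N_jh_j^{N*}+P^{1/2}\mathcal E^LP^{1/2},\tag{12}$$

where

$$\mathcal E^L=\operatorname{Re}Z(\mathrm iL)+\sum_{|y_j|>L^2}\frac{L^2\,g_jg_j^*}{y_j(y_j^2+L^2)}.$$

By Cauchy–Schwarz, the $(n,l)$ entry of the last sum is at most $L^{-1}\big(\operatorname{Im}Z_{nn}(\mathrm iL)\operatorname{Im}Z_{ll}(\mathrm iL)\big)^{1/2}$ in modulus. Therefore

$$\lim_{L\to\infty}\limsup_N\max_{n,l}\|\mathcal E_{nl}^L\|_p=0,\qquad \mathbb E\|P^{1/2}\mathcal E^LP^{1/2}\|_{\rm HS}^2\le(\operatorname{Tr}P)^2\max_{n,l}\|\mathcal E^L_{nl}\|_2^2.\tag{13}$$

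The weights enter the error only through $\operatorname{Tr}P=\pi\rho_N(0)$. This is why no bounds on $W$ are needed.

### 3.2 Convergence

Suppose that $\rho_N\to\rho$. For fixed real $E$,

$$\frac1N\sum_n\Big|\frac{w_n^2}{z_n-E}-\frac{w_n^2}{z_n}\Big|\le\frac{\pi}{Ns}\,\rho_N([-|E|,|E|])\to0.$$

So $H-E$ satisfies (2) with the same $Q$. We may thus move any $E\notin\{\zeta_i\}$ to the origin, and then $\operatorname{Tr}P$ is bounded by (5).

Split $h_j^N$ into its head ($n\le k_N$) and its tail ($n>k_N$). By (5), (11) and Proposition 1(ii), the heads converge in law in $\ell^2(I)$ to those of the $h_j$, jointly with the $y_j$. For the tails,

$$\mathbb E\Big[\Big|\sum_{n>k_N}p_n\big(\overline{g_j(n)}g_l(n)-\delta_{jl}\big)\Big|^2;\ |y_j|,|y_l|\le r\Big]\le C_r\max_{n>k_N}p_n+o(1)\to0.\tag{14}$$

Indeed, after expanding the square, the expectations with two distinct sites tend to zero uniformly. The Gram matrix of the tails thus tends to $\pi c\,\delta_{jl}$. The sup norm of each tail tends to zero, since $\sum_{n>k_N}p_n^2|g_j(n)|^4\to0$ in probability.

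Define a random isometry $V_N$ into $\ell^2(I)\oplus\ell^2(\mathbb Z)$ as follows. It sends site $i\le k_N$ to the $i$-th basis vector of $\ell^2(I)$, and maps the span of the other sites into $\ell^2(\mathbb Z)$. If $c>0$, we orthonormalize the tails in the order $j=0,1,-1,\dots$, for as long as they are independent, and send the $j$-th vector to $e_j$.

Then $(y_j,V_Nh_j^N)_j$ converges in law to $(x_j,h_j)_j$, and $V_NaV_N^*\to\Delta_0$ in norm. The first two terms on the right of (12), conjugated by $V_N$, therefore converge in law to the truncations in (6), jointly in $L$. By (13) these truncations form a Cauchy family in probability, so $T_0$ exists, and

$$V_NH^{-1}V_N^*\longrightarrow T_0\quad\text{in law, in operator norm,}\tag{15}$$

jointly with the preceding variables.

The non-zero eigenvalues of compact self-adjoint operators depend continuously on the operator in norm. Hence $\Xi_N\to\Xi_\rho$. Since the centre $E$ was arbitrary, the law of $\Xi_\rho$ does not depend on it.

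### 3.3 Short intervals: proof of Theorem 2

For $\delta\le1$ write

$$T_E=\sum_{|x_j|\le\delta}\frac{h_jh_j^*}{x_j}+\Delta_E+K_\delta.$$

The finite-$N$ version of $K_\delta$ is

$$P^{1/2}\Big[\operatorname{Re}Z(\mathrm i)+\sum_j\phi(y_j)\frac{g_jg_j^*}{1+y_j^2}\Big]P^{1/2},$$

where $\phi(y)=1/y$ for $|y|>\delta$ and $\phi(y)=-y$ otherwise. The entries in the bracket have $L^p$ norms $O(1/\delta)$. Minkowski's inequality and Fatou's lemma give

$$\big\|\,\|K_\delta\|_{\rm HS}\big\|_p\le C_p\,\rho(E)/\delta.\tag{16}$$

The constant does not depend on $E$. The law of $K_\delta$ involves only $c$ and the numbers $\omega_{\zeta_i}(E)$, so it can be obtained from a sequence with $D=0$, for which $Z$ does not depend on $W$.

The number of eigenvalues of $T_E$ of modulus at least one is at most

$$\#\{j:|x_j|\le1\}+\#\{i:|\zeta_i-E|<2\}+4\|K_1\|_{\rm HS}^2.$$

So the counts of $\Xi_\rho$ in bounded intervals have moments of all orders.

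We use the classical fact that the $k$-point function of the sine process equals $(C+o(1))\prod_{j<l}|x_j-x_l|^\beta$, with $C>0$, as all its arguments tend to zero [18]. The expected number of $k$-tuples in $[-\delta,\delta]$ is therefore $O(\delta^{k\nu_k})$.

Fix $k$. Choose $\theta>0$ with $(1-\theta)(k+1)\nu_{k+1}>k\nu_k$, and set $\delta=\epsilon^{1-\theta}$. Consider the event

$$\#\{j:|x_j|\le\delta\}\le k,\qquad\|\Delta_E+K_\delta\|\le\epsilon^{\theta/2-1}.\tag{17}$$

By (16), it fails with probability $O(\epsilon^{k\nu_k+\theta'})$ for some $\theta'>0$, locally uniformly in $E$.

*Part (a).* On (17) with $k=1$, the interval $[E-\epsilon,E+\epsilon]$ contains at most one point of $\Xi_\rho$. Covering a compact set by $O(1/\epsilon)$ such intervals proves simplicity.

Now (15) implies that $V_N\psi^\alpha$ converges in norm to $\Psi$, up to a phase. The tail of $\psi^\alpha$ is therefore approximated in $\ell^2$ by finite combinations of the tails of the $h^N_j$. Its sup norm tends to zero, so it does not contribute to $\sum_n|\psi^\alpha_n|^{2q}$ for $q>1$. This proves (a), and shows that the law of the marked process does not depend on the centre.

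*Part (b).* Take $k=1$. On (17), a point in $(E,E+\epsilon]$ occurs exactly when there is an $x_j\in(0,\delta]$ with $x_j\le(1+O(\epsilon^{\theta/2}))\,\epsilon\|h_j\|^2$. Its eigenvector is then $h_j/\|h_j\|+O(\epsilon^{\theta/2})$.

The $x_j$ have density $1/\pi$ and are independent of the $h_j$, and $\|h_j\|^2$ has the law of $\pi S_1(E)$. By Hölder's inequality, the complement of (17) contributes $o(\epsilon)$ to the expected counts of both processes. Hence, for a bounded Lipschitz function $F$ of finitely many $|\Psi_i|^2$, the expected sum of $F$ over $(E,E+\epsilon]$ is $\epsilon$ times the integrand in (7), up to a locally uniform $o(\epsilon)$. Riemann sums and a monotone class argument give (7).

*Part (c).* On (17), Weyl's inequality lets us replace $T_E$ by $\sum_{|x_j|\le\delta}h_jh_j^*/x_j$, at the cost of changing $\epsilon$ to $\epsilon'=(1+o(1))\epsilon$ in the upper and lower bounds. This operator has $k$ eigenvalues above $1/\epsilon'$ exactly when it has $k$ terms and

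$$0<\mathrm{diag}(x_j)<\epsilon'\,\big(\langle h_j,h_l\rangle\big)_{j,l}.$$

The probability of this event differs from the expected number of such $k$-tuples in $[-\delta,\delta]$ by $O(\delta^{(k+1)\nu_{k+1}})$.

The Gram matrix has the law of $\pi S_k(E)$, which is invariant under conjugation. By Weyl's integration formula and monotone convergence, the expected number of tuples divided by $\epsilon^{k\nu_k}$ tends to a positive constant times

$$\mathbb E\,\mathrm{Vol}\{X=X^*:0<X<S_k(E)\}.$$

The map $X\mapsto S^{1/2}XS^{1/2}$ has Jacobian $(\det S)^{\nu_k}$, which gives (8). ∎

### 3.4 Completion of the proof of Theorem 1

A real $\zeta_i$ splits off from $T_E$ as the eigenvalue $1/(\zeta_i-E)$. Together with (7), this shows that $\Xi_\rho$ has mean $\rho$.

It remains to show that tightness of $\Xi_N$ forces $\rho_N$ to be bounded on compact sets. If $\Xi_N$ converges, every limit point of $\rho_N$ is then the mean of its limit, so $\rho_N$ converges.

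Multiply $(w_n^2,d_n)$ by numbers $\lambda_n\ge1$. This preserves $Y$ and (2), and replaces $z_n$ by $\lambda_nz_n$. It multiplies $H^{-1}$ on both sides by a contraction, so it cannot increase $\Xi_N([-r,r])$. Very large factors remove any chosen resonances from the limit. If $\rho_N$ is not locally bounded, there are two cases.

*The number of resonances in some disc $|z|\le r$ is unbounded.* Keep $k$ of them and remove all others. Along a subsequence, the limiting process has at most $k$ points, and on average at least $k/2$ of them lie in $(-2r,2r)$. With probability at least $1/4$, there are at least $k/4$ points there. Since $k$ is arbitrary, $\Xi_N$ is not tight.

*Each disc contains boundedly many resonances.* Along a subsequence, $\sum_{|z_n|>r_N}\omega_{z_n}(0)\to\infty$ for some $r_N\to\infty$. Remove the resonances with $|z_n|\le r_N$. Dilate the others by a common factor so that their density at $0$ equals $k$. The limit is the sine process of density $k$, so again $\Xi_N$ is not tight. ∎

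### 3.5 Proof of Theorem 3

If $I=\emptyset$, then $T_0=\mathrm{diag}(\pi c/x_j)$. This gives (b) and (c), and Theorem 2(a) gives (d).

Suppose that $i\in I$. By (15), the measure $\sum_\alpha|\psi_i^\alpha|^2\delta_{E_\alpha}$ converges in law. Its limit has mean $\omega_{\zeta_i}\neq0$, by (7) or, for real $\zeta_i$, directly. The eigenvalue counts are tight, so (d) fails.

Finally assume (c), which follows from (b). Then $\rho$ has no atoms, and $\Xi_\rho(E,E+\epsilon)$ is distributed as the count of the unit-density sine process in an interval of length $\rho((E,E+\epsilon))$. Choose units with $\rho(E)=1$. By (8), $\mathbb E\det S_k(E)^{\nu_k}=1$ for all $k$.

If $I\ne\emptyset$, then $c<1$, and we can fix $c'\in(c,1)$. Adding the rank-one terms one at a time gives

$$\det S_k\le c'^{\,k}\prod_i\big(1+\omega_{\zeta_i}(E)|\xi_i|^2/c'\big).$$

The factors are independent, and $\||\xi_i|^2\|_{\nu_k}\le Ck$ because $\nu_k\le k$. Hence

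$$\|\det S_k\|_{\nu_k}\le c'^{\,k}\prod_i\big(1+Ck\,\omega_{\zeta_i}(E)/c'\big)=c'^{\,k}e^{o(k)},$$

where the last step uses dominated convergence and $\sum_i\omega_{\zeta_i}(E)<\infty$. The right side is less than one for large $k$, a contradiction. ∎

### 3.6 Proof of Theorem 4

Choose units with $\operatorname{Tr}P=1$, so that $p_n=\hat p_n$ and $T_0=\mathrm{diag}(1/x_j)$. Choose the phase of $\psi^j$ so that $\langle h_j^N,\psi^j\rangle\ge0$; these phases are independent and uniform. By (15), $E_j-y_j\to0$ and $\langle h_l^N,\psi^j\rangle\to\delta_{lj}$ in probability. The $n$-th component of (12) applied to $\psi^j$ reads

$$(1-E_ja_n)\frac{\psi^j_n}{\sqrt{p_n}}=E_j\sum_lf_L(y_l)\,g_l(n)\langle h_l^N,\psi^j\rangle+E_j(\mathcal E^LP^{1/2}\psi^j)_n.$$

Fix $r$ and $L>r\geq 1$, and recall that $\max_n|a_n|\to0$. Outside an event of probability $\mathbb P(|y_j|>r)+o(1)$, we have $|y_j|\le r$ and, for all $n$,

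$$\Big|\frac{\psi_n^j}{\sqrt{p_n}}-g_j(n)\Big|\le C_r\Big(\sum_lp_l|\mathcal E^L_{nl}|^2\Big)^{1/2}+\frac{C_r|g_j(n)|}{L^2}+o(1)\Big(\sum_{|y_l|\le L^2}|g_l(n)|^2\Big)^{1/2}.$$

By (11) and (13), the right side, restricted to $|y_j|\le r$, tends to zero in every $L^p$ uniformly in $n$, as $N\to\infty$ and then $L\to\infty$.

A diagonal choice of $r$ and $L$ gives events $\Omega_N$ of probability tending to one with two properties, both uniform in $n$. On $\Omega_N$ the left side tends to zero in every $L^p$, and the $g_j(n)$ have bounded moments. Proposition 1(ii) now gives the Gaussian limit, (10), and the factorization of moments at two distinct sites.

The ratio in the theorem is a weighted average of $X_n=|\psi_n^j|^{2q}/p_n^q$. It is bounded in probability by (10). It is smaller than $\epsilon$ with probability at most $2\max_n\mathbb P(X_n<2\epsilon)$. If the largest weight tends to zero, its second moment about $\kappa_q$ on $\Omega_N$ tends to zero. ∎

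### 3.7 Proof of Theorem 5

By the invariance of $\tilde H$, we may assume that $A=W^{-1}D(W^*)^{-1}$ is diagonal. Then $M=W^*\mathcal GW$, and Proposition 1 applies. Identity (12) holds with $a=\operatorname{Re}\mathcal G$ and with the two factors $P^{1/2}$ replaced by $X=(W^*)^{-1}(\operatorname{Im}M)^{1/2}$ and $X^*$. Since $XX^*=\operatorname{Im}\mathcal G$, the matrix $\Pi=X^*X$ satisfies $\operatorname{Tr}\Pi\to\pi$ and $\|\Pi\|\to0$.

The law of $Y$ is invariant under conjugation by diagonal sign matrices, so only paired site indices contribute to expectations. This gives

$$\mathbb E\operatorname{Tr}(\Pi\mathcal E^L)^2\le3(\operatorname{Tr}\Pi)^2\max_{n,l}\|\mathcal E^L_{nl}\|_2^2,$$

which replaces the second bound in (13).

For the same reason, the off-diagonal entries of $\Pi$ contribute to $\langle g_j,\Pi g_l\rangle$ a term with second moment at most $C_r\operatorname{Tr}\Pi^2\to0$ on $\{|y_j|,|y_l|\le r\}$. The diagonal entries are treated as in (14). Hence (15) holds with $T_0=\mathrm{diag}(\pi/x_j)$. ∎

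## 4. Models with random $W$ and $D=0$

Let $\chi_n$ be independent real standard Gaussians, independent of $\tilde H$. We apply the preceding theorems conditionally on $W$. We begin with the multiplicative Rosenzweig–Porter model of [1].

**Theorem 6.** *Let $D=0$ and $w_n=\sigma\chi_n$ with $\sigma=N^\gamma$.*

*(a) If $0<\gamma<1$, the points $N(E_\alpha-1)/(2\sqrt\pi\sigma)$ converge to the sine process of density one. For an eigenvector with a fixed label counted from $E=1$, and any real $q>1/2$,*

$$\sum_n|\psi_n|^{2q}=(1+o(1))\,\kappa_q\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)}\Big(\frac{\sigma}{\sqrt\pi N}\Big)^{q-1}\tag{18}$$

*in probability. For $0<q<1/2$ the sum is of order $N^{1-q(1+\gamma)}$.*

*(b) For every $\gamma$, the eigenvalues and eigenvectors of $(N/\sigma)^2H$ converge as in Theorem 2(a), with the random measure*

$$\rho=\sum_{k\ge1}\omega_{\mathrm i\theta_k^2}.$$

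*Here $\theta_1<\theta_2<\dots$ is a Poisson process of intensity $\sqrt{2/\pi}$ on $(0,\infty)$. For $\gamma=1$ this describes $H$ itself. For $\gamma>1$, a fixed bounded interval contains no eigenvalue of $H$ with probability tending to one.*

*Proof.* (a) Since $\sigma\to\infty$, condition (2) holds in probability at $E=1$ with $Q=\mathrm i$. Put

$$U_q=\sum_n\Big(\frac{w_n^2}{1+w_n^4}\Big)^q.$$

For $q>1/2$, dominated convergence gives

$$\mathbb EU_q\sim\sqrt{\frac2\pi}\,\frac N\sigma\int_0^\infty\Big(\frac{w^2}{1+w^4}\Big)^qdw=\frac{\Gamma(q-\frac12)}{2^q\,\Gamma(q)}\,\frac N\sigma.$$

For $q<1/2$ it gives $\mathbb EU_q\sim N\sigma^{-2q}\,\mathbb E|\chi_1|^{-2q}$. In both cases the mean diverges. The summands are independent and lie in $[0,1]$, so $U_q/\mathbb EU_q\to1$ and no summand dominates.

For $H-1$ we have $|z_n|\ge1$ and $\rho_N(0)=U_1/\pi\sim N/(2\sqrt\pi\sigma)$. Thus (9) holds, and $\sum_n\hat p_n^{\,q}=U_q/U_1^q$. Theorems 3 and 4 give the claims.

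(b) At zero energy, (2) holds exactly with $Q=\mathrm i$, and the resonances are $\mathrm i(N\chi_n)^2$. The points $N|\chi_n|$ converge to $(\theta_k)$. Also

$$\mathbb E\sum_{N|\chi_n|>r}(N\chi_n)^{-2}\le1/r,$$

so $c=0$ and $\rho_N\to\rho$ in law. Apply Theorems 1 and 2 in a Skorokhod representation. The last claim follows because the limit has almost surely no point at $0$. ∎

For $\beta=2$ and integer $q$, (18) agrees with the prediction of [1], including the constant. The fractal dimension is $1-\gamma$ for all $q>1/2$.

The localized states expected in [1] occur at energies of order $\sigma^2/N^2$. By (7), their weight on the site with the $k$-th smallest $|w_n|$ is of order $k^{-2}|\xi_k|^2$, and their inverse participation ratio lies strictly between $0$ and $1$. By (8), conditionally on $(\theta_k)$, their levels still repel with exponent $\beta$.

The model also has multifractal eigenvectors. At $D=0$ and zero energy, $\hat p_n$ is proportional to $w_n^{-2}$, a profile studied in [2] for power-law weights. Condition (9) becomes $\max_n\hat p_n\to0$.

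**Corollary.** *Let $D=0$ and $w_n^{-2}=\exp(\sqrt{2b\ln N}\,\chi_n)$ with $0<b<1$. The eigenvalues of $\rho_N(0)H$ converge to the sine process. For each fixed $j$ and $0<q\le b^{-1/2}$,*

$$\sum_n|\psi^j_n|^{2q}=N^{-(q-1)(1-bq)+o(1)}\quad\text{in probability.}$$

*Proof.* The $\hat p_n$ are the Gibbs weights of the random energy model. For that model, $\max_nw_n^{-2}=N^{2\sqrt b+o(1)}$, and $\sum_nw_n^{-2q}=N^{1+bq^2+o(1)}$ for $q\le b^{-1/2}$ [19]. Thus $\max_n\hat p_n=N^{-(1-\sqrt b)^2+o(1)}$, and Theorems 3 and 4 apply. ∎

The fractal dimensions $1-bq$ depend on $q$, although the entries are independent given $W$. Kutlin and Khaymovich [20] argue that such a phase does not occur in Rosenzweig–Porter ensembles with identically distributed hopping.

## 5. Conclusions

Under the bulk condition (2), the local spectral statistics of $W\tilde HW+D$ are determined by the resonances that remain at a finite distance on the scale of the level spacing. Wigner–Dyson statistics and delocalization both hold exactly when there are no such resonances. Otherwise the eigenvalues are described by the operator (6), and for non-real resonances the eigenvector law is (7).

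We have not treated the regimes in which $s\to0$. These include spectral edges and the fractal phase of the additive Rosenzweig–Porter model. The case of a Wishart matrix $\tilde H$, raised in [1], is also not covered.

## Appendix A. Green's function of the auxiliary matrix

We prove Proposition 1(i). Let $G(z)=(Y-z)^{-1}$ and $m_N(z)=N^{-1}\operatorname{Tr}G(z)$, where $z=x+\mathrm i\eta$.

For a set $J$ of $k$ sites, let $G^{(J)}$ be the Green's function of the minor with $J$ removed. Let $B$ be the block of $\tilde H$ with rows outside $J$ and columns in $J$. Schur's formula gives

$$G_{JJ}=(A_J-\Sigma_J)^{-1},\qquad\Sigma_J=z-\tilde H_{JJ}+B^*G^{(J)}B.$$

**Lemma 2.** *For each $\delta>0$ there is $\eta_0>0$ such that, for all $p,k$ and large $N$,*

$$\mathbb P\big(|m_N(z)-m|+\|\Sigma_J(z)-m\|>\delta\big)\le C(N\eta)^{-p}\qquad(|x|\le\eta_0,\ 0<\eta\le\eta_0).$$

*The constants depend on the law of $\tilde H$ only through its moment bounds.*

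*Proof.* We use a bootstrap in $\eta$, in the spirit of [21]. We may assume that $N\eta$ is large and $\delta<s/2$.

*Stability.* Let $\operatorname{Im}u\ge0$, $M'=(A-z-u)^{-1}$ and $e=u-\langle M'\rangle$, where $\langle\cdot\rangle=N^{-1}\operatorname{Tr}$. Then

$$(z+u-m)\big(1-\langle M'M\rangle\big)=z+e+o(1).$$

Taking imaginary parts of the equations for $m$ and $u$ shows that $\langle|M|^2\rangle\to1$ and $\langle|M'|^2\rangle\le1+|e|/\operatorname{Im}(z+u)$. Moreover,

$$\langle|M'|^2\rangle+\langle|M|^2\rangle-2\operatorname{Re}\langle M'M\rangle=\langle|M'-\bar M|^2\rangle\ge\langle\operatorname{Im}M\rangle^2\to s^2.$$

Consequently, for large $N$,

$$|e|\le\tfrac{s^2}4\operatorname{Im}(z+u)\quad\Longrightarrow\quad|z+u-m|\le4s^{-2}\big(|z|+|e|+o(1)\big).\tag{A1}$$

We take $\eta_0$ to be a small multiple of $s^2\delta$.

*Fluctuations.* Interlacing gives $|\operatorname{Tr}G-\operatorname{Tr}G^{(J)}|\le Ck/\eta$, and $\operatorname{Tr}G^{(J)}G^{(J)*}=\operatorname{Im}\operatorname{Tr}G^{(J)}/\eta$. Apply the moment inequality for quadratic forms in independent variables [22], conditionally on the minor. For any fixed $C_0$ it yields

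$$\big\|\mathbf 1_{\{\operatorname{Im}m_N\le C_0\}}(\Sigma_J-z-m_N)\big\|_p\le C(N\eta)^{-1/2}.\tag{A2}$$

For $u=m_N$ and $\varepsilon_n=\Sigma_{\{n\}}-z-m_N$, the error in (A1) is

$$e=\frac1N\sum_n\frac{G_{nn}\,\varepsilon_n}{A_{nn}-z-m_N}.\tag{A3}$$

*Bootstrap.* Put $z^{(l)}=x+\mathrm i2^l\eta$ for $0\le l\le l_0$, where $2^{l_0}\eta\in(\eta_0/2,\eta_0]$. Let $\mathcal A_l$ be the event that $|m_N(z^{(l')})-m|\le\delta$ for all $l\le l'\le l_0$. At $l_0$, the trivial bound $\|G\|\le2/\eta_0$ and (A1)–(A3) give $\mathbb P(\mathcal A_{l_0}^c)=O(N^{-p})$.

A Herglotz function $F$ satisfies $|F'|\le\operatorname{Im}F/\eta$. Hence $\eta|F(x+\mathrm i\eta)|$ increases with $\eta$, and $\operatorname{Im}F$ changes by at most a factor two when $\eta$ is halved. On $\mathcal A_{l+1}$ we thus have $s/4\le\operatorname{Im}m_N(z^{(l)})\le4s$.

On the same event, if $|\varepsilon_n(z^{(l')})|\le s/4$ for some $l'>l$, then $|G_{nn}(z^{(l)})|\le2^{l'-l}\cdot4/s$. By (A2), this condition fails on $\mathcal A_{l+1}$ with probability $O(2^{-p(l'-l)})$ for every $p$. We also have the deterministic bound $|G_{nn}(z^{(l)})|\le2^{l_0-l+1}/\eta_0$. So all moments of $\mathbf 1_{\mathcal A_{l+1}}G_{nn}(z^{(l)})$ are bounded.

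Now (A2) and (A3) give $\|\mathbf 1_{\mathcal A_{l+1}}e(z^{(l)})\|_p\le C(2^lN\eta)^{-1/2}$. By (A1),

$$\mathbb P(\mathcal A_{l+1}\setminus\mathcal A_l)\le C(2^lN\eta)^{-p/2}.$$

Summing over $l$, using (A2) once more, and renaming $\delta$ and $p$ proves the lemma. ∎

Let $\mathcal C(F)=(F-\mathrm i)(F+\mathrm i)^{-1}$ be the Cayley transform, and put $\hat\Sigma(v)=(\Sigma_J(v/Ns)+t)/s$. We have

$$G_{JJ}-M_J=M_J(\Sigma_J-m)G_{JJ},\qquad G_{JJ}-\bar M_J=\bar M_J(\Sigma_J-\bar m)G_{JJ}.$$

Multiplying the first identity by the inverse of the second gives

$$\mathcal C(Z_{JJ}(v))=\Theta\,\mathcal C(\hat\Sigma(v))\,\Theta,\qquad\Theta=\mathrm{diag}\big(M_{nn}/|M_{nn}|\big)_{n\in J}.\tag{A4}$$

Thus the entries of $A_J$, however large, enter only through phases. By Lemma 2, for each $\delta$ and a corresponding $\eta_0$,

$$\mathbb P(\|Z_{JJ}(v)-\mathrm i\|>\delta)\le C(\operatorname{Im}v)^{-p}\qquad(|\operatorname{Re}v|,\ \operatorname{Im}v\le Ns\eta_0).\tag{A5}$$

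The identity $1-\mathcal C(F)^*\mathcal C(F)=4(F^*-\mathrm i)^{-1}\operatorname{Im}F\,(F+\mathrm i)^{-1}$ and (A4) give

$$\|Z_{JJ}\|\le\|\hat\Sigma+\mathrm i\|^2\,\|(\operatorname{Im}\hat\Sigma)^{-1}\|.$$

At $\operatorname{Im}v=Ns\eta_0$ the right side has bounded moments.

Monotonicity, applied to quadratic forms, gives $\|Z_{JJ}(x+\mathrm iL)\|\le2(L'/L)\|Z_{JJ}(x+\mathrm iL')\|$ for $L'\ge L$. Combine this with (A5) for $L\le L'\le Ns\eta_0$. On the exceptional event at the top scale, which has probability $O(N^{-p})$, use the preceding moment bound. It follows that $Z_{JJ}(v)$ has bounded moments for each fixed $v$, and that the bounds at $v=\mathrm iL$ do not depend on $L\ge1$. Together with (A5), this proves Proposition 1(i).

## Appendix B. Eigenvalues and eigenvectors of the auxiliary matrix

**Lemma 3.** *The points $y_j$ converge to the sine process of density $1/\pi$.*

We use the following case of [6, Theorem 2.2]. It is written there for $\beta=1$; the remark following it covers $\beta=2$.

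> Let $V$ be deterministic with $\|V\|\le N^C$. Suppose its Stieltjes transform satisfies $C^{-1}\le\operatorname{Im}m_V(x+\mathrm i\eta)\le C$ for $|x|\le N^{-1/4}$ and $N^{-9/10}\le\eta\le10$. Let $\tau=N^{-3/4}$, and let $m_\tau(z)$ be the unique solution of $m_\tau=m_V(z+\tau m_\tau)$ in the upper half-plane. If $X$ is GOE or GUE, the correlation functions of $N\operatorname{Im}m_\tau(\mathrm i0)\,(V+\sqrt\tau X)$ converge vaguely to those of the sine process of density $1/\pi$.

*Proof.* Truncate the entries of $A$ at $\pm N^{10}$. This preserves (2). On the event $\|\tilde H\|\le N$, Schur's formula shows that it changes $G(v/Ns)$ by $o(1)$ in norm, for fixed $v$.

Next put $V=A+\sqrt{1-\tau}\,\tilde H$. Multiplying $A$ by $1+o(1)$ preserves (2), so Lemma 2 applies to $V$. Take a union bound over a polynomially fine grid, and use monotonicity for $\eta\ge\eta_0$. With probability tending to one, $V$ then satisfies the hypotheses above, and $m_V=m+o(1)$ for $|z|\le N^{-1/4}$, $\eta\ge N^{-9/10}$.

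For $0<\eta\le\tau$, the map $u\mapsto m_V(\mathrm i\eta+\tau u)$ sends the disc $|u-m|\le s/2$ into a disc of radius $o(1)$ about $m$. Hence $m_\tau(\mathrm i0)=m+o(1)$. The lemma therefore holds for truncated $A$, with $\sqrt{1-\tau}\,\tilde H+\sqrt\tau X$ in place of $\tilde H$.

We remove $X$ by the usual replacement of one entry at a time [22, 23]. The observable is a smooth function, with bounded derivatives, of finitely many values $m_N(v/Ns)$.

By Appendix A, every intermediate matrix has $\max|G_{nl}|\le N^\varepsilon$ outside an event of probability $O(N^{-p})$ for all $p$. A resolvent expansion preserves this bound, up to a factor two, when the entry being replaced is scaled towards zero. Since $|(G^2)_{nl}|\le\max_n\operatorname{Im}G_{nn}/\eta$, the first five derivatives of the observable in that entry are $O(N^{C\varepsilon})$. On the exceptional event they are polynomially bounded.

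The off-diagonal entries have the same first two moments. Their third and fourth moments differ by $O(\tau N^{-3/2})$, and the diagonal variances differ by $O(\tau/N)$. Taylor expansion gives a total error

$$O\big(N^{C\varepsilon}(\tau N^{1/2}+N^{-1/2})\big)=o(1).$$

The Herglotz functions $m_N(v/Ns)/s=\sum_j(y_j-v)^{-1}$ are tight, and they have the same limit laws before and after the two modifications. The representing measure depends continuously on the function, so the lemma follows. ∎

**Lemma 4.** *Let $F_N$ be random $k\times k$ matrix Herglotz functions whose representing measures converge in law to $\mu=\sum_j\xi_j\xi_j^*\delta_{x_j}$, where $\xi_j=(\xi_j(1),\dots,\xi_j(k))$. Suppose that for every $\delta>0$*

$$\lim_{L\to\infty}\limsup_N\mathbb P(\|F_N(\mathrm iL)-\mathrm i\|>\delta)=0.$$

*Then $F_N$ converges in law to a function $K$ whose law does not depend on the sequence. For every diagonal unitary $\Theta$, the functions $\Theta\,\mathcal C(K)\,\Theta$ and $\mathcal C(K)$ have the same law.*

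*Proof.* Let $\mu_N$ be the representing measure. For $L\ge\max(2,|v|)$, the Herglotz representation gives

$$\Big\|F_N(v)-\int_{|x|\le L^2}\Big(\frac1{x-v}-\frac x{x^2+L^2}\Big)d\mu_N\Big\|\le\|\operatorname{Re}F_N(\mathrm iL)\|+\frac{C(1+|v|)}L\|\operatorname{Im}F_N(\mathrm iL)\|.$$

Letting $N\to\infty$ and then $L\to\infty$ proves the first claim.

For the second claim we choose a convenient sequence. Let $U$ be drawn from the circular orthogonal or unitary ensemble of size $N$, and put $w=e^{2\mathrm iv/N}$. Let $F_N$ be the top $k\times k$ block of

$$\Phi=\mathrm i(1+wU^{-1})(1-wU^{-1})^{-1}=\mathrm i+2\mathrm i\sum_{l\ge1}w^lU^{-l}.$$

If the eigenvalues of $U$ are $e^{2\mathrm i\lambda_j/N}$, those of $\Phi$ are $\cot((\lambda_j-v)/N)$. The $\lambda_j$ converge to the sine process, and the eigenvectors are Haar distributed and independent of them. So the representing measures converge to $\mu$.

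At $v=\mathrm iL$, phase invariance and the bound $\mathbb E|\operatorname{Tr}U^l|^2\le2l$ [24] give $\mathbb E|\langle\Phi\rangle-\mathrm i|^2\le C/L^2$. Averaging over the eigenvectors gives

$$\mathbb E\|F_N-\langle\Phi\rangle\|^2\le CN^{-2}\,\mathbb E\operatorname{Tr}\Phi^*\Phi\le C(N^{-1}+L^{-1}).$$

Hence $F_N\to K$. With $V=U^{-1}$ written in blocks, Schur's formula gives

$$\mathcal C(F_N)=wV_{11}+w^2V_{12}(1-wV_{22})^{-1}V_{21}.$$

Both circular ensembles are invariant under $V\mapsto(\Theta\oplus1)V(\Theta\oplus1)$. This map sends $\mathcal C(F_N)$ to $\Theta\,\mathcal C(F_N)\,\Theta$. ∎

*Proof of Proposition 1(ii).* Let $J=\{n_1,\dots,n_k\}$. After multiplication by $\sqrt{N/(N-k)}$, the minor of $Y$ with $J$ removed satisfies our assumptions with the same $m$. Let $y_j'/(Ns)$ and $u'_j$ be its eigenvalues and eigenvectors. The representing measure of $\hat\Sigma$ is

$$\sum_jb_jb_j^*\,\delta_{y'_j},\qquad b_j=\sqrt N\,B^*u'_j.$$

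By Lemma 3, the $y_j'$ converge to the sine process. By Proposition 1(i), (11) and a union bound, $\max_n|u_j'(n)|\to0$ in probability for fixed $j$. The $u'_j$ are orthonormal and independent of $B$. Lyapunov's central limit theorem, conditionally on the minor, shows that the $b_j$ converge to independent standard Gaussian vectors.

Lemmas 2 and 4 now give $\hat\Sigma\to K$. Along any subsequence on which $\Theta$ converges, (A4) and the invariance in Lemma 4 give $Z_{JJ}\to K$. Consequently $\sum_jg_j(J)g_j(J)^*\delta_{y_j}\to\mu$ in law.

Consider a joint limit point of this measure and $\sum_j\delta_{y_j}$. The support of the first limit is contained in that of the second. By Lemma 3, both supports are sine processes of the same density, so they coincide. The second limit has simple points, and therefore $(y_j,g_j(J)g_j(J)^*)_j\to(x_j,\xi_j\xi_j^*)_j$. The independent uniform phases of the $g_j$ complete the proof. ∎
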